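# A short proof of inverse optimal gain assignment for homogeneously stabilizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Lyu and Yu considered control-affine homogeneous systems whose control, disturbance and output have matching degrees, and whose output splits orthogonally into a state part and a control part. They proved that if the undisturbed system can be stabilized with a continuous homogeneous closed loop, then an inverse optimal gain assignment problem with an output penalty is solvable. We give a short proof of this theorem. Starting, as they do, from Rosier's Lyapunov function $V$, it uses one completion of squares and one increasing open cover of a sphere. The conclusion is also stronger: the control and output weights are constant, and the controller is a constant multiple of $L_{G_1}V$. The closed loop is input-to-state stable and has finite $L_2$ gain.

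## 1. Introduction

Inverse optimal control looks for a stabilizing feedback together with a meaningful cost that it minimizes [2–4]. For systems with disturbances, Krstic and Li [5] related input-to-state stability (ISS) to inverse optimality in a differential game. Their cost has no output term, so it need not bound the $L_2$ gain to a prescribed output.

Lu, Lyu and Yu [1] added such a term. The difficulty is then to keep the state penalty positive definite. Their main result [1, Theorem 2] states that, for the systems (1) below, homogeneous stabilizability suffices. Their proof, the only one we know, has four stages:

- It extracts a disturbance margin from a Lyapunov function and inserts it in Sontag's formula [6].
- It shows that the resulting state-dependent weight is continuous away from the origin and bounded below.
- It builds an auxiliary system through a Legendre–Fenchel transform, and shows that this system is homogeneous and is stabilized.
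- It raises the gain, with separate estimates on two regions of a sphere.

Homogeneity allows a more direct route, whose ingredients are classical. Rosier [7] supplies a homogeneous Lyapunov function. Completing squares is the usual verification step in $H_\infty$ control [8, 9], and taking the state penalty to be the residual of the Isaacs equation is the device of [5]. Choosing a large gain by compactness is the argument behind Finsler's lemma. It has a homogeneous form in [10, Lemma 2.13], it also underlies [1, Lemma 4], and it yields inverse optimal controllers for undisturbed systems in [4] and [11, Theorem 2]. Apart from [1], the closest works are those of Hong [12], who linked homogeneous stabilizability to $H_\infty$ control and finite $L_2$ gain, and Nakamura et al. [13], who designed homogeneous inverse optimal controllers without disturbances. We claim none of these ideas.

Our contribution is to show that all four stages can be dropped if the weights are varied together. Give the control and the output the weight $1/N$, and the disturbance the weight $N$. The state penalty is then forced to be

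$$
l_N=\frac{N}{1+\vartheta^2}(L_{G_1}V)^2-2L_fV-\frac{|L_{G_2}V|^2+|h|^2}{N}.
$$

At each nonzero state this is nondecreasing in $N$ and eventually positive. One $N$ therefore works on the whole unit sphere, and hence everywhere.

Theorem 1 is the verification step, and Theorem 2 is the main result. Corollary 1 recovers the sufficient condition [1, Theorem 1], under the hypotheses used in its original proof. Beyond textbook analysis we use only Rosier's theorem, which [1] also uses and which involves no control, disturbance, output or cost.

**Notations.** The Euclidean norm is $|\cdot|$, and $S=\{x\in\mathbb R^n:|x|=1\}$. The $L_p$ norm on $[0,\infty)$ is $\|\cdot\|_p$, the truncation of $w$ to $[0,t]$ is $w_t$, and $x_0=x(0)$. The classes $K$, $K_\infty$ and $KL$ are the usual ones. We write $L_FV=\frac{\partial V}{\partial x}F$ for $x\ne0$ and set $L_FV(0)=0$.

## 2. Preliminaries

### 2.1 Homogeneous properties

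Fix $r_1,\dots,r_n>0$, and put $r_0=\min_i r_i$ and $\Delta_\varepsilon x=(\varepsilon^{r_1}x_1,\dots,\varepsilon^{r_n}x_n)$.

**Definition 1.** A function $\psi$ is *homogeneous of degree $\nu$* if $\psi(\Delta_\varepsilon x)=\varepsilon^\nu\psi(x)$ for all $x$ and all $\varepsilon>0$. A vector field is homogeneous of degree $\nu$ if its $i$th component has degree $\nu+r_i$ for each $i$.

The next facts are standard; see [14].

**Lemma 1.** *Let $\psi$ be continuous away from the origin and homogeneous of degree $\nu$. If $\nu=0$, then $\psi(\mathbb R^n\setminus\{0\})=\psi(S)$. If $\nu>0$, then $\psi$ is continuous on $\mathbb R^n$. If moreover $\psi>0$ on $S$, it is positive definite and radially unbounded.*

**Proof.** Each $x\ne0$ equals $\Delta_\varepsilon s$ for some $s\in S$, where $\varepsilon\to0$ as $x\to0$ and $\varepsilon\to\infty$ as $|x|\to\infty$. Now use $\psi(x)=\varepsilon^\nu\psi(s)$ and the compactness of $S$. ∎

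**Lemma 2** (Rosier [7, Theorem 2]). *Let $F$ be a continuous homogeneous vector field for which the origin is asymptotically stable. Then there is a continuous positive definite function $V$, smooth away from the origin and homogeneous of positive degree, with $L_FV(x)<0$ for $x\ne0$.*

Replacing $V$ by a positive power gives it any desired positive degree.

### 2.2 Stability and stabilization concepts

We study the system of [1],

$$
\dot x=f(x)+G_1(x)u+G_2(x)w,\qquad y=h(x)+du, \tag{1}
$$

with state $x\in\mathbb R^n$, control $u\in\mathbb R$, disturbance $w\in\mathbb R^m$ and output $y\in\mathbb R^q$. The maps $f,G_1,G_2,h$ are continuous and homogeneous. The field $f$ has degree $k>-r_0$, the field $G_1$ and the columns of $G_2$ have degree $-r_0$, and the function $h$ has degree $k+r_0$. The constant vector $d$ satisfies $h^Td=0$ and $|d|=\vartheta>0$, so

$$
|y|^2=|h|^2+\vartheta^2u^2. \tag{2}
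$$

A *trajectory* on $[0,T)$ consists of locally square integrable $u,w$ and a locally absolutely continuous $x$ satisfying (1) almost everywhere. We do not assume uniqueness of solutions.

**Definition 2.** System (1) is *homogeneously stabilizable* if, for some feedback $\alpha_h$, the field $f+G_1\alpha_h$ is continuous, is homogeneous of degree $k$, and has the origin as an asymptotically stable equilibrium.

Continuity of this field is implicit in [1], where Lemma 2 is applied to it.

**Definition 3.** A closed loop is *ISS* if there are $\zeta\in KL$ and $\chi\in K$ such that $|x(t)|\le\zeta(|x_0|,t)+\chi(\|w_t\|_\infty)$ for all bounded $w$ and all $t\ge 0$. It is *finite-gain $L_2$ stable* if $\|y\|_2\le\kappa_L\|w\|_2+c_0$, where $\kappa_L$ is a constant and $c_0$ depends only on $x_0$.

## 3. Inverse optimal gain assignment via constant-gain feedback

### 3.1 Problem formulation

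Along a trajectory, write

$$
J_t=E(x(t))+\int_0^t\Big(l(x)+R_1(x)u^2+y^TR_2(x)y-\gamma_0(|w|)\Big)\,d\tau .
$$

**Definition 4** ([1, Definition 7]). The *inverse optimal gain assignment problem* for (1) is solvable if there exist

- positive definite, radially unbounded functions $E$ and $l$,
- $R_1(x)>0$ and $R_2(x)=R_2(x)^T>0$,
- $\gamma_0\in K_\infty$ with $\gamma_0'\in K_\infty$,
- a feedback $\alpha^*$, continuous away from the origin, with $\alpha^*(0)=0$,

such that $u=\alpha^*(x)$ minimizes $J(u)=\sup_w\lim_{t\to\infty}J_t$.

For a competing control, solutions may branch or escape, and the limit may not exist. We therefore take the supremum over all maximal trajectories from $x_0$, and read the limit as the upper limit at the end of the interval of existence. Remark 1 shows that the main result does not depend on admitting disturbances that escape in finite time.

A competitor may be any control law that generates a local trajectory, from each initial time and state, against each continuous disturbance feedback vanishing at the origin. By the Carathéodory and Peano theorems, this includes every locally square integrable signal and every feedback of the kind in Definition 4.

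### 3.2 Main results

Call $V$ a *candidate* if it is positive definite, $C^1$ away from the origin, and homogeneous of degree $k+2r_0$. Put

$$
a=L_fV,\qquad b=L_{G_1}V,\qquad c=L_{G_2}V .
$$

Since $\partial V/\partial x_i$ has degree $k+2r_0-r_i$, the function $a$ has degree $2(k+r_0)$, while $b$ and $c$ have the degree $k+r_0$ of $h$. All three are continuous on $\mathbb R^n$ by Lemma 1. A candidate need not be differentiable at the origin, but the chain rule still holds.

**Proposition 1.** *Along every trajectory, $v(t)=V(x(t))$ satisfies $v(t)-v(0)=\int_0^t(a+bu+cw)\,d\tau$.*

**Proof.** The integrand is integrable and vanishes where $x=0$. The set $\{\tau\in(0,t):x(\tau)\ne0\}$ is a countable union of disjoint intervals $(t_1,t_2)$. By the ordinary chain rule and the continuity of $v$, each contributes $v(t_2)-v(t_1)$. Since $v$ vanishes at every endpoint lying in $(0,t)$, the contributions sum to $v(t)-v(0)$. ∎

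Call a positive scalar function a *weight* if it is homogeneous of degree zero and continuous away from the origin. By Lemma 1, a weight has a positive infimum. Theorem 2 needs only constant weights.

**Theorem 1.** *Let $V$ be a candidate, $R_1,R_2$ weights, and $\sigma>0$. Put $\rho=R_1+\vartheta^2R_2$, and suppose that*

$$
l=\frac{b^2}{\rho}-2a-\frac{|c|^2}{\sigma}-R_2|h|^2 \tag{3}
$$

*is positive on $S$. Then $\alpha^*=-b/\rho$ is continuous and homogeneous, and:*

1. *It solves the problem of Definition 4 with $E=2V$, $l$, $R_1$, $R_2I$ and $\gamma_0(s)=\sigma s^2$. The minimum cost is $2V(x_0)$.*
2. *The closed loop is ISS.*
3. *The closed loop is finite-gain $L_2$ stable, with $(\inf R_2)\|y\|_2^2\le\sigma\|w\|_2^2+2V(x_0)$.*

**Proof.** The functions $\alpha^*$, $l$ and $V$ are homogeneous of positive degree. By Lemma 1 they are continuous, and $l$ and $V$ are positive definite and radially unbounded. Let $w^*=c^T/\sigma$. Expanding the right-hand side and using (2) and (3) verifies the identity

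$$
2(a+bu+cw)+l+R_1u^2+R_2|y|^2-\sigma|w|^2=\rho\,(u-\alpha^*)^2-\sigma|w-w^*|^2 . \tag{4}
$$

By Proposition 1, along every trajectory,

$$
J_t=2V(x_0)+\int_0^t\Big(\rho\,(u-\alpha^*)^2-\sigma|w-w^*|^2\Big)\,d\tau . \tag{5}
$$

*Part 1.* If $u=\alpha^*(x)$, then $J_t$ is nonincreasing and $J_t\le2V(x_0)$ for every $w$. In particular,

$$
2V(x(t))+\int_0^tR_2|y|^2\,d\tau\le2V(x_0)+\sigma\int_0^t|w|^2\,d\tau, \tag{6}
$$

so the state exists for as long as $w$ is defined. Against any control law, the disturbance $w=w^*(x)$ gives $J_t\ge2V(x_0)$ for all $t$. Hence $J(u)\ge2V(x_0)=J(\alpha^*)$.

*Part 2.* We use the usual Lyapunov argument for ISS [15]. Let $p=2(k+r_0)/(k+2r_0)$. The ratio $l/V^p$ has degree zero, so $l\ge\delta V^p$ for some $\delta>0$. With $u=\alpha^*(x)$, (4) gives $2\dot v\le-\delta v^p+\sigma|w|^2$ almost everywhere.

Fix $t$ and put $M=(2\sigma\|w_t\|_\infty^2/\delta)^{1/p}$. Then $\dot v\le-\delta v^p/4$ at almost every time in $[0,t]$ at which $v>M$. Consequently

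$$
v(t)\le\max\{M,\ z(v(0),t)\},
$$

where $z(s,\cdot)\ge0$ solves $\dot z=-\delta z^p/4$ with initial value $s$. The function $z(s,t)+se^{-t}$ is of class $KL$, and $V$ lies between two $K_\infty$ functions of $|x|$. This proves ISS.

*Part 3.* Drop the first term of (6) and let $t\to\infty$. ∎

We can now prove [1, Theorem 2], with constant weights.

**Theorem 2.** *If system (1) is homogeneously stabilizable, then its inverse optimal gain assignment problem is solvable. More precisely, there are a candidate $V$ and $N_0>0$ such that, for every $N\ge N_0$, the continuous homogeneous feedback*

$$
\alpha^*=-\frac{N}{1+\vartheta^2}\,L_{G_1}V \tag{7}
$$

*solves it with $E=2V$, $R_1=1/N$, $R_2=I/N$, $\gamma_0(s)=Ns^2$ and*

$$
l=l_N=\frac{N}{1+\vartheta^2}\,b^2-2a-\frac{|c|^2+|h|^2}{N}. \tag{8}
$$

*The closed loop is ISS and satisfies $\|y\|_2\le N\|w\|_2+\sqrt{2NV(x_0)}$.*

**Proof.** Lemma 2, applied to $f+G_1\alpha_h$, gives a candidate $V$ with $a+b\alpha_h<0$ on $S$. Thus $a<0$ at every point of $S$ where $b=0$.

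Fix $x\in S$. The number $l_N(x)$ is nondecreasing in $N$. As $N\to\infty$, it tends to $+\infty$ if $b(x)\ne0$, and to $-2a(x)>0$ if $b(x)=0$. The relatively open sets $\{x\in S:l_N(x)>0\}$ therefore increase with $N$ and cover $S$. By compactness, there is $N_0$ such that they equal $S$ for all $N\ge N_0$. Apply Theorem 1 with $R_1=R_2=1/N$ and $\sigma=N$. ∎

This completes the proof of the main result. The rest of the section relates it to the other statements of [1].

**Remark 1.** For large $N$, Theorem 2 remains true if the supremum in $J$ is restricted to bounded disturbances of bounded support. Only the bound $J(u)\ge2V(x_0)$ needs checking.

The same covering argument makes $l_N-|c|^2/N$ positive definite for large $N$. Follow a maximal trajectory of a competitor against $w^*(x)$, and let $I(t)$ be the integral in $J_t$. Since $N|w^*|^2=|c|^2/N$, its integrand is at least a positive multiple of $V^p+u^2$. Switching the disturbance off at time $t$ gives a cost of at least $I(t)$, so we are done if $I$ is unbounded.

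If $I$ is bounded, then $V^p$ and $u^2$ are integrable. So is $\dot v$, because $|a|+b^2+|c|^2$ is at most a constant times $V^p$. Hence $v$ has a finite limit and the trajectory is global. The limit is zero since $v^p$ is integrable. Then (5) gives $\lim I(t)=\lim J_t\ge2V(x_0)$.

**Remark 2.** As in [1, Remark 4], the gain margin can be tuned. For $w=0$ and $u=g\alpha^*$ with $g>0$, (7) and (8) give $2\dot v\le-l_{2gN}$. Asymptotic stability therefore persists for every $g\ge N_0/(2N)$.

We next derive [1, Theorem 1]. It involves a function $\gamma$ whose Legendre–Fenchel transform satisfies $\ell_\gamma(2\varepsilon s)=\varepsilon^2\ell_\gamma(2s)$. Setting $s=1$ gives $\ell_\gamma(2\varepsilon)=\mu\varepsilon^2$ for some $\mu>0$, so necessarily $\gamma(s)=s^2/\mu$. The auxiliary system of [1] is thus $\dot x=f+\mu G_2c^T+G_1u$. Under the feedback $\alpha=-\kappa b/(2\vartheta^2R)$, the derivative of $V$ along it is $-W_\kappa$, where

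$$
W_\kappa=\frac{\kappa\,b^2}{2\vartheta^2R}-a-\mu|c|^2 .
$$

We make explicit two hypotheses used in the proof in [1]. Stability of the auxiliary system is certified by $V$ itself, as in its inequality (19). Also, $R$ is continuous away from the origin, which ensures that the extrema in its (24)–(28) are attained.

**Corollary 1** ([1, Lemma 4 and Theorem 1]). *Let $V$ be a candidate, $R$ a weight and $\mu>0$. Suppose that $W_{\kappa_1}$ is positive definite for some $\kappa_1>0$. Then $H_\kappa=\kappa W_\kappa-R|h|^2$ is positive definite for all large $\kappa$.*

*For any $\kappa>0$ with this property, any $\beta\ge2$ and any $\lambda\in(0,2]$, the feedback $\beta\alpha$ solves the problem of Definition 4 with $E=2\beta V$, $R_1=\vartheta^2R/\kappa$, $R_2=(R/\kappa)I$, $\gamma_0(s)=\beta\lambda\gamma(s/\lambda)$ and*

$$
l=2\beta W_\kappa+\beta(2-\lambda)\mu|c|^2-\beta(\beta-2)\,b\alpha-R|h|^2/\kappa . \tag{9}
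$$

*The closed loop is ISS and finite-gain $L_2$ stable.*

**Proof.** Since $W_\kappa$ is nondecreasing in $\kappa$, we have $H_\kappa>0$ on $S$ once $\kappa$ exceeds both $\kappa_1$ and $\max_S(R|h|^2/W_{\kappa_1})$. Expression (9) is (3) for the candidate $\beta V$, the stated weights and $\sigma=\beta/(\lambda\mu)$. Since $b\alpha\le0$, it satisfies $l\ge2\beta H_\kappa/\kappa$. Theorem 1 applies, and its feedback is $\beta\alpha$. ∎

**Example 1.** Consider the system of [1, Example 4],

$$
\dot x_1=-x_1+x_2^3,\qquad \dot x_2=u+w,\qquad y=(x_2,u)^T,
$$

with $(r_1,r_2)=(3,1)$, $k=0$, $\vartheta=1$ and $V=(x_1^{4/3}+x_2^4)^{1/2}$. The design in [1] uses Sontag's formula and five numerically computed extrema. Here $N=2$ can be checked by hand.

By homogeneity it suffices to work on $\{V=1\}$. Put $\xi=x_1^{1/3}$ and $s=x_2^2\in[0,1]$, so that $\xi^4+s^2=1$. Then $a=\frac23(\xi x_2^3-\xi^4)$ and $b=c=2x_2^3$. Young's inequality $\xi x_2^3\le\frac14\xi^4+\frac34s^2$ gives

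$$
l_2=2s^3+\tfrac43(\xi^4-\xi x_2^3)-\tfrac s2\ \ge\ 1-\tfrac s2-2s^2(1-s)\ \ge\ 1-\tfrac12-\tfrac8{27}>0 .
$$

Hence $u=-2x_2^3\,(x_1^{4/3}+x_2^4)^{-1/2}$, extended by zero at the origin, is inverse optimal. The closed loop is ISS, with $L_2$ gain at most $2$.

## 4. Conclusion

For the homogeneous systems (1), homogeneous stabilizability implies solvability of the inverse optimal gain assignment problem with constant control and output weights. Tying the three weights to one parameter makes the state penalty monotone in that parameter, and compactness makes it positive definite. Optimality, ISS and the $L_2$ bound then all follow from the identity (4).
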